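\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{\normalfont\bfseries Lemma}
\newtheorem{theorem}{\normalfont\bfseries Theorem}
\newtheorem{proposition}{\normalfont\bfseries Proposition}
\newtheorem{assumption}{\normalfont\bfseries Assumption}
\newtheorem{definition}{\normalfont\bfseries Definition}
\newtheorem{remark}{\normalfont\bfseries Remark}
\newtheorem{example}{\normalfont\bfseries Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Sb}{\mathcal{S}_{\rm b}}
\newcommand{\Sm}{\mathcal{S}_m}
\newcommand{\X}{\mathcal{X}_0}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\kb}{k_{\rm b}}
\newcommand{\yb}{y_{\rm b}}
\newcommand{\phib}{\phi_{\rm b}}
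\newcommand{\gammab}{\gamma_{\rm b}}
\newcommand{\sigmab}{\sigma_{\rm b}}
\newcommand{\deltab}{\delta_{\rm b}}
\newcommand{\rhob}{\rho_{\rm b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE \bf
The Price of Linear Gains in the Backup Set Method:\\
A Lower Bound, and Tight Rates for the Unicycle
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The backup set method can certify the safety of a complex system through a reduced order model with bounded inputs, provided that its constraints are feasible with a linear gain limited by the tracking rate.
This paper studies what that proviso costs.
We consider the two certificates of Molnar and Ames, and let the designer choose the backup controller, the horizon, the gains, and a small margin that is nondecreasing along the prediction.
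First, we prove a lower bound on conservatism for control-affine systems whose best evasive input is saturated, when backup trajectories finish the evasion within the horizon and do not linger at the constraint.
Then, we find the optimal order for a unicycle that cannot stop and passes a circular obstacle.
Let the tracking error be at most $A{\rm e}^{-\lambda t}$, with ${0<A\leq 1}$ and $\lambda$ large.
The least clearance that can be certified at a fixed oblique approach is ${\Theta(\lambda^{-2}+\sqrt{A}/\lambda)}$ with the exponential tracking certificate and ${\Theta(\lambda^{-2}+(A/\lambda)^{2/3})}$ with the input-to-state safe one, although ${\sqrt{2}A/\lambda}$ is enough for safety.
These rates are optimal over backup controllers that satisfy a non-orbiting condition, with the backup set fixed as the states heading away from the obstacle.
The condition is automatic for obstacles smaller than the tightest turning circle.
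\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Safety filters for robots are rarely designed on the full dynamics.
A reduced order model (ROM) generates commands within known limits, and a tracking controller makes the full order system (FOS) follow them.
Since tracking is imperfect, some states that are safe for the ROM must be given up.
One would hope to give up only as much as the tracking error can move the robot.

In this paper, we ask whether the framework of Molnar and Ames~\cite{molnar2023} can reach this goal.
It combines control barrier functions (CBFs)~\cite{ames2017} with the backup set method~\cite{gurriet2020}, and it offers two certificates for the FOS.
One assumes exponential tracking, following~\cite{molnar2022}.
The other uses input-to-state safety (ISSf)~\cite{kolathaya2019} and also allows persistent errors.
Both require a controller that satisfies the backup constraints with a {\em linear} class-$\mathcal{K}$ function, whose gain is limited by the tracking rate.
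The feasibility of the ISSf constraints was left open in~\cite{molnar2023}.

Several works address feasibility for related constraints.
Margins that grow along the prediction were used against disturbances in~\cite{vanwijk2024}, where feasibility of the optimization problem is not guaranteed and the backup controller serves as a fallback.
See~\cite{vanwijk2025,vanwijk2026} for extensions with estimators.
Under strict boundary conditions, feasibility holds for a smoothed backup CBF with a large enough gain~\cite{alan2025}, and for infinitely many constraints when the gain is a decision variable~\cite{cohen2026}.
The formulation in~\cite{chen2021} differentiates predictions at a fixed absolute time instead of a fixed lookahead, and its nominal path constraints are feasible for any gain.
These are sufficient conditions.
We are not aware of an earlier bound on how much must be lost when the gain is capped and the backup controller is free to be redesigned.

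This paper makes three contributions.
First, we observe that without margins, the constraints of both certificates are infeasible at some states of the unicycle example of~\cite{molnar2023}, for every gain.
Second, we prove a lower bound for control-affine systems with saturated evasive inputs and backup trajectories that finish the evasion without lingering.
For large gain $\gamma$, flow sensitivity $D$ and ISSf parameter $\sigma$, feasibility costs a clearance of order ${\min\{1,1/(\gamma D)\}}$ or ${\min\{1,\sqrt{\sigma/\gamma}\}}$, even without tracking error.
Third, we construct feasible designs for the unicycle that attain this bound.
This determines, up to constant factors, the best that either certificate can achieve with fast tracking, non-orbiting backup controllers and small nondecreasing margins.
The dependence on the tracking error has exponent $1/2$ for one certificate and $2/3$ for the other, instead of~$1$.

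\section{BACKUP SETS WITH MARGINS}
\label{sec:backup}

Consider a ROM with tracking error $d$:
\begin{equation}
    \dot{x} = f(x) + g(x) u + d,
\label{eq:system}
\end{equation}
where ${x \in \R^n}$ and $u$ lies in a compact set $\U$.
As in~\cite{molnar2023}, the FOS enters only through a bound on $d$.
The safe set is ${\S = \{x : h(x) \geq 0\}}$.

\subsection{Backup Set Method}

Let ${\Sb = \{x \in \S : \hb(x) \geq 0\}}$ be a given backup set.
A {\em backup controller} is a map ${\kb : \R^n \to \U}$ that keeps $\Sb$ forward invariant when ${d=0}$.
We take $f$, $g$, $h$, $\hb$ and $\kb$ to be continuously differentiable, and we assume that the flow $\phib(\theta,x)$ of ${f+g\kb}$ exists for all ${\theta \geq 0}$.
For a horizon ${T>0}$, the predictions are:
\begin{equation}
    y(\theta,x) = h\big(\phib(\theta,x)\big), \quad
    \yb(x) = \hb\big(\phib(T,x)\big).
\end{equation}
We write $\nabla$ for the gradient in $x$, prime for the derivative in $\theta$, and ${\dot{y}(\theta,x,u) = \nabla y(\theta,x) (f(x)+g(x)u)}$, and likewise for $\yb$.
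The flow property gives:
\begin{equation}
    \dot{y}\big(\theta,x,\kb(x)\big) = y'(\theta,x).
\label{eq:flow}
\end{equation}

Fix ${\bar{m}>0}$.
A {\em margin} is a continuous nondecreasing function ${m : [0,T] \to [0,\bar{m}]}$; cf.~\cite{vanwijk2024}.
It defines:
\begin{align}
\begin{split}
    H(\theta,x) & = y(\theta,x) - m(\theta), \\
    \mu(x) & = \min_{\theta \in [0,T]} H(\theta,x), \\
    \Sm & = \{x : \mu(x) \geq 0, \ \yb(x) \geq 0\}.
\end{split}
\end{align}
The safety constraints on the input are:
\begin{align}
    \dot{y}(\theta,x,u) & \geq -\gamma H(\theta,x) + \rho(\theta,x), \ \forall \theta \in [0,T],
\label{eq:path} \\
    \dot{y}_{\rm b}(x,u) & \geq -\gammab \yb(x) + \rhob(x),
\label{eq:terminal}
\end{align}
with gains ${\gamma,\gammab>0}$ and robustness terms ${\rho,\rhob \geq 0}$.

\subsection{Certificates for the Full Order System}

Let ${A,\lambda>0}$ and ${B \geq 0}$ be given.

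\begin{definition} \label{def:design}
A {\em design} consists of $\kb$, $T$, $m$, $\gamma$, $\gammab$ and one of the following choices.

An {\em exponential design}, for errors ${\|d\| \leq A {\rm e}^{-\lambda t}}$, has ${\gamma<\lambda}$, a bound ${D>0}$ on $\|\nabla y\|$ over ${[0,T] \times \Sm}$, and:
\begin{equation}
    \rho = 0, \quad \delta = \frac{DA}{\lambda-\gamma}.
\end{equation}

An {\em ISSf design}, for errors ${\|d\|^2 \leq A^2 {\rm e}^{-2\lambda t} + B}$, has ${\gamma<2\lambda}$, a parameter ${\sigma>0}$, and:
\begin{equation}
    \rho = \sigma \|\nabla y\|^2 + \frac{B}{4\sigma}, \quad
    \delta = \frac{A^2}{4\sigma(2\lambda-\gamma)}.
\end{equation}

In both cases, $\rhob$ and $\deltab$ are defined by the same rules from $\yb$, $\gammab$ and $D_{\rm b}$ or $\sigmab$.
The design is {\em feasible} if for each ${x \in \Sm}$ some ${u \in \U}$ satisfies~(\ref{eq:path})-(\ref{eq:terminal}).
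Its {\em certified set} is:
\begin{equation}
    \X = \{x : \mu(x) \geq \delta, \ \yb(x) \geq \deltab\}.
\end{equation}
\end{definition}

For ${m=0}$, these are the constraints and initial sets of~\cite[Thms.~3 and~4]{molnar2023}, with two changes of notation in the ISSf case.
We write $(A^2,2\lambda)$ for the pair called $(A,\lambda)$ there, so both designs face the same errors when ${B=0}$.
We also subtract $B/(4\sigma\gamma)$ from $h$ and $B/(4\sigmab\gammab)$ from $\hb$ before applying the theorem, so it guarantees safety in $\S$ rather than in a neighborhood of $\S$.

The argument of~\cite{molnar2023} is unaffected by the margin.
While the state is in $\Sm$ and the input satisfies~(\ref{eq:path}), the quantity ${H-\delta {\rm e}^{-\lambda t}}$, or ${H-\delta {\rm e}^{-2\lambda t}}$ in the ISSf case, has derivative at least $-\gamma$ times itself.
The same holds for $\yb$ with $\deltab$ and $\gammab$.
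Thus, solutions from $\X$ remain in the interior of ${\Sm \subseteq \S}$.

\begin{example}[Unicycle model] \label{ex:unicycle}
Consider the ROM of~\cite{molnar2023}, with position ${p \in \R^2}$, yaw angle $\psi$ and ${q = (\cos\psi,\sin\psi)}$:
\begin{equation}
    \dot{p} = v q, \quad \dot{\psi} = \omega, \quad
    v \in [1,\bar{v}], \quad |\omega| \leq 1,
\label{eq:unicycle}
\end{equation}
where ${\bar{v}>1}$.
Units are chosen so that the minimum speed and the maximum yaw rate equal one.
An obstacle of radius ${R>0}$ is centered at the origin.
With ${q^\perp = (-\sin\psi,\cos\psi)}$, ${w = p^\top q}$ and ${\ell = p^\top q^\perp}$, let:
\begin{equation}
    h = \|p\| - R, \quad \hb = \chi \triangleq w/\|p\|.
\end{equation}
Up to a constant factor in $\hb$, these are the functions that~\cite{molnar2023} uses with the backup set method for a stationary obstacle.
Functions that are singular at ${p=0}$ are smoothed in ${\|p\|<R/2}$, keeping ${h<0}$ there.
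Along~(\ref{eq:unicycle}):
\begin{align}
\begin{split}
    \dot{w} & = v + \omega\ell, \quad \dot{\ell} = -\omega w, \\
    \dot{h} & = v\chi, \quad
    \dot{\chi} = v\ell^2/\|p\|^3 + \omega\ell/\|p\|.
\end{split}
\label{eq:body}
\end{align}

Define ${r \geq 1}$, ${|\beta|<\pi/2}$ and the {\em clearance} $V$ by:
\begin{equation}
    w = r\sin\beta, \quad |\ell|+1 = r\cos\beta, \quad V = r-1-R.
\end{equation}
Where ${\ell \neq 0}$, with ${\tilde{\omega} = \omega\sgn\ell}$, we get:
\begin{equation}
    \dot{V} = (v-\tilde{\omega})\sin\beta, \quad
    \dot{\beta} = \tilde{\omega} + (v-\tilde{\omega})\frac{\cos\beta}{r}.
\label{eq:polar}
\end{equation}
The identity ${r^2 = \|p\|^2+2|\ell|+1}$ shows that $V$ is nonincreasing under every input while ${w \leq 0}$, even across ${\ell=0}$.
It also gives:
\begin{equation}
    0 \leq h - V = \frac{2(\|p\|-|\ell|)}{\|p\|+1+r} \leq \chi^2.
\label{eq:hV}
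\end{equation}
Hence, $V$ is the largest value of $h$ with which an approaching robot can reach ${w=0}$.
The tightest turn ${u^* = (1,\sgn\ell)}$ achieves it after time $-\beta$.

Holding this turn constant also handles tracking errors.
The center ${p \pm q^\perp}$ of the turning circle then moves with speed at most $\sqrt{2}\|d\|$.
So, for ${\|d\| \leq A{\rm e}^{-\lambda t}}$, the robot stays safe from every initial state with:
\begin{equation}
    V \geq \sqrt{2} A/\lambda.
\label{eq:ideal}
\end{equation}
This is the benchmark for the certificates.
\end{example}

\begin{definition} \label{def:nonorbiting}
Fix ${a_0 \in (0,1]}$.
A backup controller for the unicycle, or a design using it, is {\em non-orbiting} if ${v+\omega\ell \geq a_0}$ holds for ${(v,\omega)=\kb(x)}$ wherever ${0 \leq h(x) \leq 3\bar{m}}$.
\end{definition}

Every controller that never steers toward the obstacle (${\omega\ell \geq 0}$) is non-orbiting, including the backup controller of~\cite{molnar2023}.
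If ${R<1}$ and we fix the constants so that ${a_0+3\bar{m} \leq 1-R}$, then {\em every} backup controller is non-orbiting.

\begin{proposition} \label{prop:constant}
\textit{
For the unicycle, no non-orbiting design with a constant margin is feasible.
}
\end{proposition}

\begin{proof}
Since ${v \geq 1}$ and ${\rho \geq 0}$, constraint~(\ref{eq:path}) at ${\theta=0}$ requires:
\begin{equation}
    |\chi| \leq \gamma \big(h - m(0)\big) \quad \text{if } \chi \leq 0.
\label{eq:now}
\end{equation}
Take $\bar{x}$ with ${w=0}$ and ${h=m(0)}$, and let ${x_t = \phib(-t,\bar{x})}$ for small ${t>0}$.
As ${\dot{w} \geq a_0}$ at $\bar{x}$, the value $\chi(x_t)$ is negative and of order $t$, while ${0 \leq h(x_t)-m(0) = O(t^2)}$.
After passing $\bar{x}$, the backup trajectory stays in $\Sb$, where $h$ is nondecreasing.
Thus ${x_t \in \Sm}$, and~(\ref{eq:now}) fails at $x_t$ for small $t$.
\end{proof}

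\begin{remark}
Hence, the controllers assumed in~\cite[Thms.~3 and~4]{molnar2023} do not exist for the stationary obstacle example there.
The existence statement in~\cite[Thm.~2]{molnar2023} concerns some class-$\mathcal{K}_\infty$ function, and it does not carry over to linear ones.
Individual simulated trajectories may of course still be safe.
\end{remark}

\section{LIMITS OF THE CERTIFICATES}
\label{sec:limits}

The obstruction above recurs at every lookahead.
Near a closest approach, $y$ behaves like a parabola in $\theta$, so ${y'+\gamma y}$ dips below $\gamma \min y$ by an amount of order $1/\gamma$.
A design can cover this deficit with a growing margin.
It can also let the backup controller hold some input in reserve, and make the prediction sensitive to that reserve.
Next, we show that every such remedy costs clearance.

\subsection{A General Lower Bound}

We return to system~(\ref{eq:system}).
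Let $\B$ be the closed ball of radius $r_0$ around a state $x^*$, and let ${W>0}$ bound ${\|f+gu\|}$ on ${\B \times \U}$.
We write ${[s]_- = \max\{-s,0\}}$.

\begin{assumption}[Saturated evasion] \label{assum:system}
There exist a function $V$, continuously differentiable near $\B$, a map ${u^* : \B \to \U}$ and ${c_1>0}$ such that ${\|\nabla V\| \geq 1}$ on $\B$ and:
\begin{equation}
    \nabla V (f+gu) \leq -c_1 \|g (u-u^*)\| \quad \text{on } \B \times \U.
\label{eq:saturated}
\end{equation}
\end{assumption}

\noindent That is, clearance cannot be gained, and any deviation from the best input loses clearance at first order.

\begin{assumption}[Completed evasion without lingering] \label{assum:backup}
There exist ${a,M,\tau_0>0}$ such that each ${x \in \B}$ with ${\mu(x)>0}$ satisfies ${V(x) \geq 0}$, ${\yb(x) \geq 0}$, ${y'(T,x) \geq 0}$, and:
\begin{multline}
    y(\theta+\tau,x) \geq a\tau^2 \\
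    + \min\big\{ \bar{m}, \ y(\theta,x) - M\tau [y'(\theta,x)]_- \big\},
\label{eq:linger}
\end{multline}
for all ${\theta \in [0,T]}$ and ${\tau \in (0,\tau_0]}$.
\end{assumption}

\noindent Condition~(\ref{eq:linger}) says that predictions bend upward near the constraint.
No bound on the derivatives of $\kb$ is assumed.
To state the result, let:
\begin{equation}
    \Xi = \begin{cases}
    1/(\gamma D) & \text{for exponential designs}, \\
    \sqrt{\sigma/\gamma} + \sqrt{B} & \text{for ISSf designs}.
    \end{cases}
\label{eq:Xi}
\end{equation}

\begin{theorem} \label{thm:general}
\textit{
There exist ${c,\gamma_0>0}$, depending only on $r_0$, $W$, $c_1$, $a$, $M$ and $\tau_0$, with the following property.
If a feasible design has ${\gamma \geq \gamma_0}$, Assumptions~\ref{assum:system} and~\ref{assum:backup} hold, and ${\mu(x^*)>0}$, then:
\begin{equation}
    V(x^*) \geq c \min\{1,\Xi\}.
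\end{equation}
}
\end{theorem}

The proof uses a penalization argument and the following consequence of Danskin's theorem~\cite{danskin1967}.
Consider the maximum of a family of functions indexed by a compact set, whose values and gradients are jointly continuous.
At a local minimizer, zero is a convex combination of finitely many gradients of functions that attain the maximum.

\begin{proof}
Below, $C$ denotes constants that depend only on the listed quantities.
For a small ${c_2 \in (0,1]}$ to be chosen, set:
\begin{align}
\begin{split}
    \kappa & = c_2 \min\{1,\Xi\}, \quad \tau = 1/(M\gamma), \\
    \mu_0 & = a\tau^2/2, \quad \eta = 4W\kappa\tau/r_0.
\end{split}
\end{align}
Choose $\gamma_0$ so that ${\tau \leq \tau_0}$ and ${W\tau < r_0/64}$.
We suppose that ${V(x^*) \leq \kappa/8}$ and derive a contradiction.

{\em Step 1: a critical state.}
Let:
\begin{align}
\begin{split}
    F(x) & = V(x) + \kappa \|x-x^*\|^2/r_0^2, \\
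    \Psi(s) & = \eta (1-s/\mu_0) - \eta_1 \ln(s/\mu_0), \\
    G(x) & = F(x) + \max\{0,\Psi(\mu(x))\},
\end{split}
\end{align}
where ${\eta_1 \in (0,\eta]}$ is so small that ${\Psi(\mu(x^*)) \leq 2\eta}$.
Then ${G(x^*)<\kappa/4}$.
On ${\{x \in \B : \mu(x)>0\}}$ we have ${V \geq 0}$, and ${G \to \infty}$ as ${\mu \to 0}$.
Hence, $G$ attains its minimum over this set at some $x$ with ${\|x-x^*\|<r_0/2}$.
We fix this $x$.

For ${c_2 \leq r_0/4}$ we have ${\|\nabla F\| \geq 1/2}$.
So $x$ is not a local minimizer of $F$, which forces ${\mu(x) \leq \mu_0}$.
Since $\Psi$ is decreasing, $G$ is the maximum of $F$ and the functions ${F+\Psi(H(\theta,\cdot))}$.
Thus, there exist ${L_i \geq 0}$ and $\theta_i$ with ${H(\theta_i,x)=\mu(x)}$ such that:
\begin{equation}
    \nabla F = \sum_i L_i \nabla y(\theta_i,x), \quad
    L \triangleq \sum_i L_i \leq \frac{2\eta}{\mu(x)}.
\label{eq:KKT}
\end{equation}
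The last bound follows from ${L \leq |\Psi'(\mu(x))|}$.

{\em Step 2: both inputs are nearly optimal.}
Assumption~\ref{assum:backup} gives ${x \in \Sm}$, so some ${u \in \U}$ satisfies~(\ref{eq:path}).
By~(\ref{eq:KKT}):
\begin{equation}
    \nabla F (f+gu) \geq -2\gamma\eta + \sum_i L_i \rho(\theta_i,x),
\end{equation}
where ${\gamma\eta \leq C\kappa}$.
We also have ${y'(\theta_i,x) \geq 0}$.
For ${\theta_i=T}$ this is assumed, and otherwise it holds because $\theta_i$ minimizes $H$ and $m$ is nondecreasing.
So~(\ref{eq:flow}) gives ${\nabla F (f+g\kb) \geq 0}$.
On the other hand, by~(\ref{eq:saturated}), every ${\tilde{u} \in \U}$ satisfies:
\begin{equation}
    \nabla F (f+g\tilde{u}) \leq 2W\kappa/r_0 - c_1\|g(\tilde{u}-u^*)\|.
\end{equation}
Applying this to $u$ and to $\kb(x)$ yields:
\begin{equation}
    e \triangleq \|g(u-\kb)\| \leq C\kappa, \quad
    \sum_i L_i \rho(\theta_i,x) \leq C\kappa.
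\label{eq:small}
\end{equation}
For an ISSf design, ${\rho \geq \sqrt{B}\|\nabla y\|}$, so~(\ref{eq:KKT}) and~(\ref{eq:small}) imply ${\sqrt{B} \leq C\kappa \leq Cc_2\Xi}$.
For small $c_2$, this gives ${\sqrt{B} \leq \sqrt{\sigma/\gamma}}$ and hence ${\kappa \leq 2c_2\sqrt{\sigma/\gamma}}$.

{\em Step 3: a short backup step gains margin.}
By~(\ref{eq:flow}) and~(\ref{eq:path}), for all ${\theta \in [0,T]}$:
\begin{equation}
    y' \geq -\gamma H + \rho - e\|\nabla y\| \geq -\gamma H - \Delta,
\end{equation}
where ${\Delta = De}$ for an exponential design and ${\Delta = e^2/(4\sigma)}$ for an ISSf design.
In both cases, Step~2 gives ${\Delta \leq Cc_2/\gamma}$, so ${\Delta/\gamma \leq \mu_0}$ for small $c_2$.
Since ${M\tau=1/\gamma}$, we obtain ${y - M\tau[y']_- \geq m - \mu_0}$.
Then~(\ref{eq:linger}) shows that ${x^+ = \phib(\tau,x)}$ satisfies ${\mu(x^+) \geq \mu_0}$.

The trajectory from $x$ to $x^+$ stays in $\B$, and $V$ does not increase along it.
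Therefore:
\begin{equation}
    G(x) \leq G(x^+) = F(x^+) \leq F(x) + \eta/2.
\end{equation}
This implies ${\mu(x) \geq \mu_0/2}$, and so ${L \leq 4\eta/\mu_0 \leq C\kappa\gamma}$.

{\em Step 4: the contradiction.}
For an exponential design,~(\ref{eq:KKT}) gives:
\begin{equation}
    1/2 \leq \|\nabla F\| \leq LD \leq C\kappa\gamma D \leq Cc_2.
\end{equation}
For an ISSf design, the Cauchy-Schwarz inequality and~(\ref{eq:small}) give:
\begin{equation}
    \frac{1}{4} \leq L \sum_i L_i \|\nabla y(\theta_i,x)\|^2
    \leq \frac{C\kappa^2\gamma}{\sigma} \leq Cc_2^2.
\end{equation}
Both are false for small $c_2$, which proves the claim with ${c=c_2/8}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} opposes the offset $\delta$.
Reducing $\delta$ calls for a small $D$ or a large $\sigma$, whereas reducing $\Xi$ calls for the opposite.
In particular, raising $\sigma$ is not free once the constraints have to be feasible.
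\end{remark}

\subsection{Tight Rates for the Unicycle}

Let ${\beta_{\rm c} = \arccos(1/(1+R))}$.
On the boundary ${V=0}$, the angle ${\beta=-\beta_{\rm c}}$ is the head-on approach and ${\beta=0}$ is the tangential one.
Fix any ${\beta_0 \in (0,\beta_{\rm c})}$.
We measure the conservatism of a design by the least clearance that it certifies at this angle:
\begin{equation}
    \mathcal{E} = \inf\{V(x) : x \in \X, \ \beta(x) = -\beta_0\},
\end{equation}
with ${\inf \emptyset = \infty}$.
In this subsection, constants depend only on $R$, $\bar{v}$, $\beta_0$, $a_0$ and $\bar{m}$.
The following two lemmas are proved in the Appendix.

\begin{lemma} \label{lemma:lower}
\textit{
There exists ${c>0}$ such that every feasible non-orbiting design satisfies:
\begin{equation}
    \mathcal{E} \geq \delta, \quad
    \mathcal{E} \geq c\min\{1, \gamma^{-2} + \Xi\}.
\end{equation}
}
\end{lemma}

\begin{lemma} \label{lemma:upper}
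\textit{
There exist ${C,c,\eps_0,z_*,T>0}$ and a smooth controller $k$ with values in $\U$ such that the following holds.
Given ${\gamma>0}$ and ${\gamma^{-2} \leq \eps \leq \eps_0}$, let:
\begin{equation}
    \Lambda = 1/(\gamma\eps), \quad
    \sigma = \min\{\gamma\eps^2,\sqrt{\eps}\}.
\label{eq:parameters}
\end{equation}
Then, there exist a smooth non-orbiting backup controller and a margin such that:
\begin{enumerate}
\item[(a)] ${\|\nabla y\|, \|\nabla \yb\| \leq C\max\{1,\Lambda\}}$ on ${[0,T] \times \Sm}$.
\item[(b)] On ${[0,T] \times \Sm}$, the input ${u=k(x)}$ gives:
\begin{align}
    \dot{y} & \geq -\gamma H + \sigma\|\nabla y\|^2 + 1/\gamma,
\label{eq:goal} \\
    \dot{y}_{\rm b} & \geq -\gamma \yb + 1/2.
\label{eq:goalb}
\end{align}
\item[(c)] If ${-\beta_0 \leq \beta \leq 0}$ and ${0 \leq V \leq z_*}$, then ${\mu \geq V - C\eps}$ and ${\yb \geq c}$.
\end{enumerate}
}
\end{lemma}

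The backup controller of Lemma~\ref{lemma:upper} gives up clearance at a rate of order $\eps$ during the approach, which creates an input reserve.
Shortly before passing the obstacle, it rescales a thin layer of trajectories by the factor $\Lambda$.
The reserve is then worth ${\Lambda\eps=1/\gamma}$ in the constraints, which is the size of the deficit.
This leads to our main result.

\begin{theorem} \label{thm:rates}
\textit{
Consider the unicycle of Example~\ref{ex:unicycle}.
There exist ${c,C,\lambda_0,B_0,z_*>0}$ such that the following holds for all ${0<A \leq 1}$, ${\lambda \geq \lambda_0}$ and ${0 \leq B \leq B_0}$.
Let:
\begin{equation}
    \eps^* = \begin{cases}
    \lambda^{-2} + \sqrt{A}/\lambda & \text{(exponential)}, \\
    \lambda^{-2} + (A/\lambda)^{2/3} + \sqrt{B} & \text{(ISSf)}.
    \end{cases}
\label{eq:rates}
\end{equation}
Every feasible non-orbiting design of the given type has ${\mathcal{E} \geq c\eps^*}$, and some such design has ${\mathcal{E} \leq C\eps^*}$.
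The latter design certifies all states with ${-\beta_0 \leq \beta \leq 0}$ and ${C\eps^* \leq V \leq z_*}$, and a smooth controller satisfies its constraints on all of $\Sm$.
}
\end{theorem}

\begin{proof}
We choose $\lambda_0$ large and $B_0$ small, so that $\eps^*$ is as small as needed.

For the lower bounds, we may assume that $\mathcal{E}$ is below the constant $c$ of Lemma~\ref{lemma:lower}.
Then ${\mathcal{E} \geq c(\gamma^{-2}+\Xi)}$, and ${\gamma<2\lambda}$ gives ${\mathcal{E} \geq c/(4\lambda^2)}$.
For an exponential design, $D$ cancels:
\begin{equation}
    \mathcal{E}^2 \geq \delta \cdot \frac{c}{\gamma D}
    \geq \frac{cA}{\lambda^2}.
\end{equation}
For an ISSf design, ${\mathcal{E} \geq c\sqrt{B}}$, and $\sigma$ cancels:
\begin{equation}
    \mathcal{E}^3 \geq \delta \cdot \frac{c^2\sigma}{\gamma}
    \geq \frac{c^2A^2}{16\lambda^2}.
\end{equation}

For the exponential upper bound, apply Lemma~\ref{lemma:upper} with ${\gamma=\gammab=\lambda/2}$ and ${\eps=4\eps^*}$.
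Part~(b) gives feasibility.
Since ${\max\{1,\Lambda\} \leq 1/\sqrt{A}}$, part~(a) allows ${D=D_{\rm b}=C/\sqrt{A}}$.
Thus ${\delta=\deltab = 2C\sqrt{A}/\lambda \leq C\eps}$.

For the ISSf upper bound, take ${\eps=\eps^*}$ and:
\begin{equation}
    \gamma = \gammab = \min\{\lambda,\eps^{-3/2}\}, \quad
    \sigma = \sigmab = \gamma\eps^2.
\end{equation}
Then ${\gamma^{-2} \leq \eps}$, and $\sigma$ agrees with~(\ref{eq:parameters}).
As ${B \leq \eps^2}$, we have ${B/(4\sigma) \leq 1/\gamma}$, so~(\ref{eq:goal}) implies~(\ref{eq:path}).
Since ${\sigma\max\{1,\Lambda^2\} \leq \sqrt{\eps}}$, part~(a) gives ${\rhob = O(\sqrt{\eps})}$, so~(\ref{eq:goalb}) implies~(\ref{eq:terminal}).
Finally, ${A \leq 1}$ and ${A/\lambda \leq \eps^{3/2}}$ yield:
\begin{equation}
    \delta = \deltab \leq \frac{A^2}{4\sigma\lambda}
    = \max\Big\{ \frac{A^2}{4\lambda^2\eps^2}, \frac{A^2}{4\lambda\sqrt{\eps}} \Big\}
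    \leq \frac{\eps}{4}.
\end{equation}
In both cases, part~(c) shows that the stated states lie in $\X$.
\end{proof}

\begin{remark}
Compare~(\ref{eq:rates}) for ${B=0}$ with the benchmark~(\ref{eq:ideal}).
As ${A \to 0}$, neither certificate recovers the safe states of the ROM.
For ${A \geq \lambda^{-2}}$, the exponential certificate exceeds the benchmark by a factor of order $A^{-1/2}$, and the ISSf certificate by a factor of order $(\lambda/A)^{1/3}$.
The second factor grows without bound as tracking becomes faster.
\end{remark}

\begin{remark}
The lower bounds concern the sets certified in Definition~\ref{def:design}.
They do not say that a filter crashes from every state outside $\X$.
They also do not cover backup controllers that stop or orbit, backup sets fitted to the boundary ${V=0}$, margins that depend on time or state, or the constraints of~\cite{chen2021}.
The obstacle simulated in~\cite{molnar2023} is larger than the tightest turning circle.
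There, Definition~\ref{def:nonorbiting} is a real restriction, which the backup controller of~\cite{molnar2023} satisfies.
\end{remark}

\section{CONCLUSIONS}
\label{sec:concl}

This paper examined how far two backup set certificates for reduced order models can be improved by redesign.
When evasion is saturated and backup trajectories finish it without lingering, a linear gain was shown to cost clearance even under perfect tracking.
For the unicycle, a growing margin and a reshaped backup flow made both certificates feasible without slack variables.
For fast tracking, these designs are optimal up to constant factors among non-orbiting designs, and their conservatism scales with the powers $1/2$ and $2/3$ of the transient tracking error.
The sharp constants, and the rates for robots that can stop, remain open.

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lemma:lower}]
The backup flow keeps $\Sm$ invariant and does not decrease $\mu$ there, because $m$ is nondecreasing and $h$ is nondecreasing in $\Sb$.
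From any ${x \in \Sm}$ with ${w \leq 0}$, it reaches ${w=0}$ at a first time ${\theta^* \leq T}$.
Until then $V$ does not increase, and ${h=V}$ at ${w=0}$.
Hence:
\begin{equation}
    V(x) \geq y(\theta^*,x) \geq \mu(x).
\label{eq:Vmu}
\end{equation}
This proves ${\mathcal{E} \geq \delta}$.

Now take ${x_0 \in \X}$ with ${\beta=-\beta_0}$, and let ${\eps=V(x_0)}$.
We may assume that $\eps$ is below a small constant, and in particular that ${\eps \leq \min\{1,\bar{m}\}}$.
Consider the backup arc from $x_0$ to ${w=0}$.
By~(\ref{eq:hV}) and~(\ref{eq:now}), all its points satisfy ${\eps \geq V \geq |\chi|/\gamma - \chi^2}$.
Since ${|\chi(x_0)| \geq \sin\beta_0}$, the arc has a point with ${|\chi| = \min\{1/(2\gamma),\sin\beta_0\}}$.
Thus:
\begin{equation}
    \eps \geq \min\{1/(4\gamma^2), \sin^2\beta_0\}.
\label{eq:floor}
\end{equation}

It remains to verify the hypotheses of Theorem~\ref{thm:general} with constants independent of the design.
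On the arc, ${|\ell| \leq R+1}$, so ${\dot{w} \leq \bar{v}+R+1}$.
Since ${|w(x_0)| \geq \sin\beta_0}$, we get ${T \geq T_0 \triangleq \sin\beta_0/(\bar{v}+R+1)}$.
Fix ${w_1>0}$ with:
\begin{equation}
    2w_1 \leq a_0T_0, \quad w_1^2 \leq R^2\min\{\bar{m},1/4\},
\end{equation}
and let $x^*$ be a point of the arc with ${w=-w_1}$.
There, ${\mu>0}$, ${|\ell| \geq R/2}$, and ${0 \leq h \leq 2\bar{m}}$ by~(\ref{eq:hV}).
So, on a ball $\B$ of fixed radius around $x^*$:
\begin{equation}
    -2w_1 \leq w \leq -\frac{w_1}{2}, \quad \ell \neq 0, \quad -\frac{R}{2} < h \leq 3\bar{m}.
\end{equation}
The gradient of $V$ in $p$ is a unit vector, the columns of $g$ are orthonormal, and ${v-\tilde{\omega} = \|u-u^*\|_1}$.
Hence,~(\ref{eq:polar}) gives Assumption~\ref{assum:system} with ${c_1 = w_1/(2R+6\bar{m}+2)}$.

Let ${x \in \B}$ with ${\mu(x)>0}$.
Its backup trajectory is safe on $[0,T]$.
While ${w<0}$, the value of $h$ decreases, so ${\dot{w} \geq a_0}$.
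The trajectory thus enters $\Sb$ by time ${2w_1/a_0 \leq T}$ and stays there.
This gives ${\yb(x) \geq 0}$ and ${y'(T,x) \geq 0}$, and~(\ref{eq:Vmu}) gives ${V(x) \geq 0}$.

To check~(\ref{eq:linger}), set ${R_1=R+3\bar{m}}$, ${a=a_0/(2R_1)}$ and ${M=\bar{v}R_1/R}$, and choose $\tau_0$ with ${\bar{v}\tau_0+a\tau_0^2 \leq \bar{m}}$.
If ${y(\theta,x) \geq 2\bar{m}}$, then ${y(\theta+\tau,x) \geq \bar{m}+a\tau^2}$.
Otherwise, ${0 \leq h \leq 3\bar{m}}$ during ${[\theta,\theta+\tau]}$.
With $w_\theta$ denoting $w$ at time $\theta$, we then have:
\begin{align}
\begin{split}
    y(\theta+\tau,x) - y(\theta,x)
    & \geq \int_0^\tau \frac{v}{\|p\|} \big( a_0t - [w_\theta]_- \big) {\rm d}t \\
    & \geq a\tau^2 - M\tau[y'(\theta,x)]_-,
\end{split}
\end{align}
because ${1/R_1 \leq v/\|p\| \leq \bar{v}/R}$.
So Assumption~\ref{assum:backup} holds.

For small $\eps$,~(\ref{eq:floor}) gives ${\eps \geq 1/(4\gamma^2)}$ and hence ${\gamma \geq \gamma_0}$.
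Theorem~\ref{thm:general} then yields ${\eps \geq V(x^*) \geq c\min\{1,\Xi\}}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:upper}]
We write ${z=V}$ and ${\bar{\Lambda}=\max\{1,\Lambda\}}$.
We will choose a large constant $K$ first, and a small $\eps_0$ afterwards.
Within this proof, $c$ and $C$ are independent of $K$, $\gamma$ and $\eps$, whereas $O_K(\cdot)$ may depend on $K$.
The hypotheses imply:
\begin{equation}
    1/\gamma \leq \sqrt{\eps}, \quad
    \sigma\Lambda^2 \leq 1/\gamma, \quad
    \sigma\bar{\Lambda}^2 \leq \sqrt{\eps}, \quad
    \bar{\Lambda}\sqrt{\eps} \leq 1.
\label{eq:scales}
\end{equation}

{\em Step 1: the controllers.}
Fix ${\beta_0<T<\beta_2<\beta_1<\beta_{\rm c}}$.
For small ${z_0 \in (0,R/2)}$ and ${\ell_0 \in (0,1/2)}$, we have ${|\ell|/\|p\| \geq \ell_0}$ on the first of the sets:
\begin{align}
\begin{split}
    \N & = \{|\beta| \leq \beta_1, \ |z| \leq z_0\}, \\
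    \N_0 & = \{|\beta| \leq \beta_2, \ |z| \leq z_0/2\}, \\
    \N_1 & = \{|\beta| \leq \beta_2-T, \ |z| \leq z_0/4\}.
\end{split}
\end{align}
Since ${\|p\|^2 = (R+z)^2+2r(1-\cos\beta)}$, on $\N$ we have:
\begin{equation}
    c \leq \partial_z h \leq 1, \quad h \geq z + c\beta^2, \quad
    c|\beta| \leq |\chi| \leq C|\beta|,
\label{eq:local}
\end{equation}
and $\chi$ has the sign of $\beta$.

Let ${k = (1,\Sigma(\ell/\|p\|))}$, where $\Sigma$ is smooth, odd, nondecreasing, and equal to $1$ on $[\ell_0,\infty)$.
On $\N$, this controller gives ${\dot{\beta}=1}$ and ${\dot{z}=0}$.

Let ${b(\beta,z) \geq 0}$ be smooth and compactly supported in ${(-\beta_1,0) \times (-z_0,z_0)}$.
Put ${\nu=b/|\sin\beta|}$, and suppose that ${\nu \leq \min\{1,\bar{v}-1\}}$.
Define ${\kb=k}$ outside $\N$, and on $\N$ let:
\begin{equation}
    \tilde{\omega} = 1 - \nu\cos\beta/r, \quad v = \tilde{\omega} + \nu.
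\end{equation}
This controller is smooth, takes values in $\U$, and has ${v \leq 2}$ and ${\omega\ell \geq 0}$.
So ${\dot{w} \geq 1}$, and it is a non-orbiting backup controller.
By~(\ref{eq:polar}), its dynamics on $\N$ are:
\begin{equation}
    \dot{\beta} = 1, \quad \dot{z} = -b(\beta,z).
\label{eq:reduced}
\end{equation}

{\em Step 2: the choice of $m$ and $b$.}
Let ${s=K^2\sqrt{\eps}}$, where ${6s<T}$ for small $\eps_0$, and set:
\begin{align}
\begin{split}
    m(\theta) & = K\sqrt{\eps}\min\{\theta,5s\}, \quad m_1 = 5K^3\eps, \\
    m_2 & = m_1 + K\eps\min\{1,\Lambda\}.
\end{split}
\end{align}
Note that ${m \leq m_1 \leq \bar{m}}$ for small $\eps_0$.

Let $b_1(\beta)$ be smooth and equal to $K\eps$ for ${\beta \leq -6s}$, to $K\sqrt{\eps}$ on $[-5s,-3s]$, and to $0$ for ${\beta \geq -2s}$.
Let it be monotone on the two remaining intervals.

Next, take a smooth increasing bijection ${\Phi : \R \to \R}$ as follows.
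Its derivative equals $\Lambda$ on an interval $I$ of length ${(m_2-m_1)/\Lambda}$, equals $1$ outside the concentric interval of twice that length, and lies between $1$ and $\Lambda$ everywhere.
The total variation of ${\xi-\Phi(\xi)}$ is at most $2K\eps$.
By adding a constant to $\Phi$ and then translating its graph along the diagonal, we arrange that:
\begin{equation}
    0 \leq \xi-\Phi(\xi) \leq 2K\eps, \quad \Phi(I) = [m_1,m_2].
\end{equation}
Let $\zeta(\beta)$ be smooth, equal to $0$ for ${\beta \leq -2s}$ and to $1$ for ${\beta \geq -s}$, with ${0 \leq \zeta' \leq 2/s}$.
The curves:
\begin{equation}
    z = \xi - \zeta(\beta)\big(\xi-\Phi(\xi)\big), \quad \xi \in \R,
\label{eq:curves}
\end{equation}
foliate the plane, since ${\partial_\xi z \geq \min\{1,\Lambda\}}$.
Define ${b_2(\beta,z) = \zeta'(\beta)(\xi-\Phi(\xi))}$ on the curve with label $\xi$.

Finally, let ${b=\Pi \, (b_1+b_2)}$.
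Here $\Pi(\beta,z)$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $\N_0$ and vanishing near the boundary of $\N$.
For ${K \geq 2}$ we have ${b \leq K\sqrt{\eps} = s/K}$, and ${b=0}$ for ${\beta \geq -s}$.
Thus ${\nu \leq 2/K}$, as required in Step~1 for large $K$.
During a passage through $\N$, the integral of ${b_1+b_2}$, and hence the drop in $z$, is $O_K(\eps)$.

Part~(c) follows with ${z_*=z_0/4}$.
Indeed, trajectories from the stated states remain in $\N$ up to time $T$.
They satisfy ${y \geq z-O_K(\eps)}$ by~(\ref{eq:local}), and they end at an angle of at least ${T-\beta_0}$.

{\em Step 3: sensitivity.}
For a solution of~(\ref{eq:reduced}) from $(\beta,z)$, let $Z(\vartheta)$ be its value at the angle ${\vartheta=\beta+\theta}$, and let:
\begin{equation}
    J = \partial_z Z = \exp\Big( -\int_\beta^\vartheta \partial_z b \Big) > 0.
\end{equation}
The part ${(\partial_z\Pi)(b_1+b_2)}$ of the integrand contributes $O_K(\eps)$.
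The part $\Pi \, \partial_z b_2$ is nonzero only on solutions with ${z=O_K(\eps)}$, which follow~(\ref{eq:curves}) on $[-2s,-s]$.
It contributes to $J$ the factor:
\begin{equation}
    \frac{1+\zeta(\vartheta)(\Phi'(\xi)-1)}{1+\zeta(\beta)(\Phi'(\xi)-1)},
\label{eq:J}
\end{equation}
which lies between $1$ and $\Lambda$.
So ${J \leq 2\bar{\Lambda}}$, and $J$ equals~(\ref{eq:J}) for solutions within $\N_0$.
The derivative of $Z$ in $\beta$ at fixed $\theta$ is ${Jb(\beta,z)-b(\vartheta,Z)}$, which is at most $C\bar{\Lambda}$ in magnitude.

Both closed loops commute with rotations about the obstacle.
They thus reduce to the coordinates $\|p\|$ and the angle between $p$ and $q$.
On $\S$, these coordinates have bounded gradients, and the reduced vector field of $k$ has bounded derivatives.
On each half of $\N$, the change to $(\beta,z)$ and its inverse have bounded derivatives.
A backup trajectory that meets the support of $b$ stays in $\N$ until ${\beta=\beta_1}$, and has ${w>0}$ from then on.
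The backup flow is therefore a composition of at most two flows of $k$ and one flow of~(\ref{eq:reduced}), each of duration at most $T$.
This proves~(a), with a constant independent of $K$.

{\em Step 4: the terminal constraint.}
From now on, ${x \in \Sm}$ and ${u=k(x)}$.
If ${b=0}$ at $x$, then ${u=\kb(x)}$.
Otherwise, the backup trajectory stays in $\N$ up to time ${T<\beta_1}$, and the reduced vector fields of $k$ and $\kb$ differ by $b\,\partial_z$.
So, with $b$ evaluated at $x$ and $\partial_z h$ at $\phib(\theta,x)$:
\begin{equation}
    \dot{y} = y' + b J \partial_z h \geq y',
\label{eq:reserve}
\end{equation}
where the added term is read as zero if ${b=0}$.

On $\Sb$ we have ${\kb=k}$, and~(\ref{eq:body}) gives ${\dot{\chi} \geq 0}$.
If also ${\chi \leq 1/2}$, then ${|\ell|/\|p\| \geq 1/2}$ and ${\dot{\chi} \geq 1/2}$.
Hence ${\dot{\chi} \geq 1/2-\chi}$ on $\Sb$.
On $\N$, the formula ${\chi = (r/\|p\|)\sin\beta}$ gives ${|\partial_z\chi| \leq C|\chi|}$.
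Since ${bJ \leq 2K}$ by~(\ref{eq:scales}), we obtain:
\begin{equation}
    \dot{y}_{\rm b} \geq 1/2 - (1+CK)\yb.
\end{equation}
This implies~(\ref{eq:goalb}), because ${\gamma \geq \eps_0^{-1/2}}$.

{\em Step 5: the path constraints.}
By~(a) and~(\ref{eq:scales}), we have ${\sigma\|\nabla y\|^2+1/\gamma \leq C\sqrt{\eps}}$.
In view of~(\ref{eq:reserve}), a sufficient condition for~(\ref{eq:goal}) is therefore:
\begin{equation}
    y' + \gamma H \geq C\sqrt{\eps}.
\label{eq:easy}
\end{equation}
Below, $\chi$ and $v$ are evaluated at $\phib(\theta,x)$.
We use that ${|\dot{\chi}| \leq C}$ on $\S$.

{\em Case 1: ${\theta \leq 4s}$.}
We use the Taylor argument behind Glaeser's inequality~\cite{glaeser1963}.
Let ${\tau=2/\gamma \leq s}$, and let ${\hat{v} \in [1,2]}$ be the mean backup speed on ${[\theta,\theta+\tau]}$.
Then:
\begin{equation}
    0 \leq H(\theta+\tau,x) \leq H + \tau\hat{v}\chi + C\tau^2 - K\sqrt{\eps}\,\tau.
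\end{equation}
Since ${y'=v\chi}$ and ${v/\hat{v} \in [1/2,2]}$, we get ${y'+\gamma H \geq K\sqrt{\eps}/2 - C/\gamma}$.
This gives~(\ref{eq:easy}) for large $K$.

{\em Case 2: ${\phib(\theta,x) \notin \N_1}$.}
The backup trajectory stays in $\S$ forever.
As ${\dot{h}=v\chi}$ and ${|\dot{\chi}| \leq C}$, this forces ${\chi \geq -C\sqrt{y}}$.
By~(\ref{eq:hV}) and ${|\sin\beta| \leq |\chi|}$, states with small $|h|$ and $|\chi|$ lie in $\N_1$.
Thus, for a fixed ${c_0>0}$, either ${y \geq 2c_0}$ or ${\chi \geq c_0}$.
For small $\eps_0$, the first gives ${y'+\gamma H \geq \gamma c_0-2}$, and the second gives ${y'+\gamma H \geq c_0}$.
Both imply~(\ref{eq:easy}).

{\em Case 3: ${\theta \geq 4s}$ and ${\phib(\theta,x) \in \N_1}$.}
Following~(\ref{eq:reduced}) backward shows that the trajectory from $x$ lies in $\N_0$ up to the angle ${\max\{\vartheta,0\}}$.
Here $(\beta,z)$ are the coordinates of $x$ and ${\vartheta=\beta+\theta}$.
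If ${\beta \geq -3s}$, then ${\vartheta \geq s}$, so ${y' \geq cK^2\sqrt{\eps}}$ and~(\ref{eq:easy}) holds.

Suppose that ${\beta<-3s}$.
We have ${\partial_z y = J\partial_z h}$, and ${\partial_\beta y = \dot{y}}$ is given by~(\ref{eq:reserve}).
So ${\|\nabla y\|^2 \leq C(J^2+\vartheta^2)}$.
With ${Y = y'+\gamma H-C\sigma\vartheta^2}$, it suffices to prove:
\begin{equation}
    Y + c\,b_1(\beta) J \geq C\sigma J^2 + 1/\gamma.
\label{eq:hard}
\end{equation}

Since ${\yb(x) \geq 0}$, we have ${-\beta \leq T}$.
Hence ${\Gamma \triangleq Z(0)-m(-\beta) = H(-\beta,x) \geq 0}$.
Also, $Z$ is nonincreasing and is constant from the angle $-s$ on, so ${Z(\vartheta) \geq Z(0)}$.
If ${\vartheta \leq 0}$ or ${\beta \leq -5s}$, then ${m(\theta) \leq m(-\beta)}$, and~(\ref{eq:local}) gives ${H \geq \Gamma+c\vartheta^2}$.
Using ${|y'| \leq C|\vartheta|}$ and completing the square, we obtain:
\begin{equation}
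    Y \geq \gamma\Gamma + c\gamma\vartheta^2 - C/\gamma.
\label{eq:Y}
\end{equation}
If ${\vartheta>0}$, then ${Y \geq c\vartheta-C\sigma\vartheta^2 \geq 0}$.
So ${Y \geq -C/\gamma}$ always holds, and~(\ref{eq:hard}) follows whenever:
\begin{equation}
    c\,b_1(\beta) J - C\sigma J^2 - C/\gamma \geq 0.
\label{eq:concave}
\end{equation}
For large $K$,~(\ref{eq:concave}) holds at ${J=\Lambda}$, because ${b_1\Lambda \geq K/\gamma}$ and ${\sigma\Lambda^2 \leq 1/\gamma}$.

If ${-5s \leq \beta<-3s}$, then ${b_1=K\sqrt{\eps}}$, so~(\ref{eq:concave}) also holds at ${J=1}$.
Its left side is concave in $J$, and $J$ lies between $1$ and $\Lambda$.
This settles that range.

Finally, let ${\beta<-5s}$, so that ${m(-\beta)=m_1}$.
If ${Z(0) \leq m_2}$ and ${\vartheta \geq -s}$, then ${Z(0)=\Phi(\xi)}$ with ${\xi \in I}$.
Then~(\ref{eq:J}) gives ${J=\Lambda}$, and~(\ref{eq:concave}) applies.
Otherwise, one of the following holds:
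\begin{align}
\begin{split}
    \gamma\Gamma & \geq K\min\{\gamma\eps,1\} \geq K\sqrt{\eps}, \\
    \gamma\vartheta^2 & \geq K^4\gamma\eps \geq K^4\sqrt{\eps}.
\end{split}
\end{align}
The right side of~(\ref{eq:hard}) is at most $C\sqrt{\eps}$.
So~(\ref{eq:Y}) implies~(\ref{eq:hard}) for large $K$, which proves~(b).
\end{proof}

\begin{thebibliography}{13}

\bibitem{molnar2023}
T.~G. Molnar and A.~D. Ames, ``Safety-critical control with bounded inputs via reduced order models,'' in \emph{American Control Conference}, 2023, arXiv:2303.03247.

\bibitem{ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~8, pp. 3861--3876, 2017.

\bibitem{gurriet2020}
T.~Gurriet, M.~Mote, A.~Singletary, P.~Nilsson, E.~Feron, and A.~D. Ames, ``A scalable safety critical control framework for nonlinear systems,'' \emph{IEEE Access}, vol.~8, pp. 187\,249--187\,275, 2020.

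\bibitem{molnar2022}
T.~G. Molnar, R.~K. Cosner, A.~W. Singletary, W.~Ubellacker, and A.~D. Ames, ``Model-free safety-critical control for robotic systems,'' \emph{IEEE Robotics and Automation Letters}, vol.~7, no.~2, pp. 944--951, 2022.

\bibitem{kolathaya2019}
S.~Kolathaya and A.~D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~1, pp. 108--113, 2019.

\bibitem{vanwijk2024}
D.~E.~J. van Wijk, S.~Coogan, T.~G. Molnar, M.~Majji, and K.~L. Hobbs, ``Disturbance-robust backup control barrier functions: Safety under uncertain dynamics,'' arXiv:2409.07700, 2024.

\bibitem{vanwijk2025}
D.~E.~J. van Wijk, E.~Da\c{s}, A.~Alan, S.~Coogan, T.~G. Molnar, J.~W. Burdick, M.~Majji, and K.~L. Hobbs, ``Uncertainty estimators for robust backup control barrier functions,'' arXiv:2503.15734, 2025.

\bibitem{vanwijk2026}
D.~E.~J. van Wijk, T.~G. Molnar, S.~Coogan, M.~Majji, A.~D. Ames, and J.~W. Burdick, ``Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error,'' arXiv:2604.19893, 2026.

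\bibitem{alan2025}
A.~Alan and B.~De~Schutter, ``Uniform feasibility for smoothed backup control barrier functions,'' arXiv:2511.13499, 2025.

\bibitem{cohen2026}
M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.

\bibitem{chen2021}
Y.~Chen, M.~Jankovic, M.~Santillo, and A.~D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' in \emph{60th IEEE Conference on Decision and Control}, 2021, pp. 6835--6841.

\bibitem{danskin1967}
J.~M. Danskin, \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.

\bibitem{glaeser1963}
G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Annales de l'Institut Fourier}, vol.~13, no.~2, pp. 203--210, 1963.

\end{thebibliography}

\end{document}
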